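\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\title{How Far to Look Ahead: Approximability of Noisy Selection\\
among Dependent Normal Items with Equal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\maketitle

\begin{abstract}
One of $n$ items is to be chosen after $m$ noisy measurements, made sequentially,
so as to maximize its expected value. The values are jointly normal, with equal
prior means and arbitrary dependencies. We ask what fraction of the optimal value
of information can be collected in a given computing time.

If the signal-to-noise ratio of a single measurement is bounded, a polynomial-time
scheme is within a factor $O(\sqrt{\log n})$ of the optimal policy. If the
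signal-to-noise ratio of the whole budget is bounded, the ``blinkered'' scheme of
Tolpin and Shimony already attains this factor. In that case, looking $r$
blinkered batches ahead attains $O(\sqrt{(\log n)/r}+\log 2r)$ in time $n^{O(r)}$.
We prove conditional lower bounds that hold even for Markov dependencies on a
square grid, with variances and noise levels that differ among items. Under
randomized Gap-ETH, no polynomial-time policy attains $o(\sqrt{\log n})$. Under the
Strongish Planted Clique Hypothesis, the whole trade-off is asymptotically optimal
for $r\le\log n/(\log\log n)^2$.
\end{abstract}

\section{INTRODUCTION}

In the selection problem, an agent measures some items of uncertain value and then
commits to one of them. The problem arises in metareasoning, in simulation
optimization and in parameter tuning. Optimal sensing plans are too expensive to
compute, so measurements are chosen by an estimate of their value of information
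(VOI). The estimate looks some distance ahead, and the designer must decide how far.

Tolpin and Shimony \cite{TS} organized these choices into a spectrum of
\emph{semi-myopic} schemes. They recommended a cheap one, the \emph{blinkered}
scheme, which considers only repeated measurements of a single item. For free
measurements under a budget, they bounded its loss by a factor of $n$, assuming
that measurements of different items are mutually submodular. In their
experiments, an exponential search over batches improved on it only slightly. They
left open the case of strongly dependent items, and pointed to Markov dependencies
on a grid as an important application.

We determine how much additional lookahead can buy in the worst case, for dependent
normal items with equal prior means, linear utility, and free measurements under a
budget $m$. No submodularity is assumed. Let $\kappa$ be the largest
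signal-to-noise ratio obtained by spending the whole budget on one item. The
nominal parameters of the experiment on dependencies in \cite{TS} give
$\kappa=2.5$. The results are these.

\begin{itemize}
\item The blinkered scheme is within $\sqrt{\pi(1+\kappa)\ln n}$ of the optimal
policy. With equal variances and equal noise levels it is within
$8\sqrt{1+\kappa}$, whatever the correlations (Theorem~\ref{th:blink}).
\item A second polynomial-time scheme is within $2\sqrt{\pi(2+\kappa/m)\ln n}$.
This covers large budgets, provided that each measurement is noisy
(Theorem~\ref{th:pair}).
\item For bounded $\kappa$, a lookahead of $r$ blinkered batches takes time
$n^{O(r)}$ and is within $O(\sqrt{(\log n)/r}+\log 2r)$. In particular, a factor
$O(\log\log n)$ is attained in quasi-polynomial time (Theorem~\ref{th:deep}).
\item Under randomized Gap-ETH, no polynomial-time policy of any kind is within
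$o(\sqrt{\log n})$. Under the Strongish Planted Clique Hypothesis, no policy with
running time $n^{O(r)}$ is within $o(\sqrt{(\log n)/r})$. Both statements hold for
$\kappa\le2$ and nearest-neighbor dependencies on a square grid, with unequal
variances and noise levels (Theorem~\ref{th:hard}).
\end{itemize}

Thus, for bounded $\kappa$ and under these hypotheses, the blinkered scheme has the
best worst-case order of approximation among polynomial-time policies. Its deeper
versions have the best order for their running times, up to depth
$\log n/(\log\log n)^2$. The upper and lower bounds both come from an identity that
expresses the value of a policy through the prior covariances and the measurement
noise. The identity links VOI to the Littlestone dimension of online learning.

Section~\ref{sec:bg} defines the problem and gives an example.
Section~\ref{sec:one} proves the identity and treats the polynomial-time schemes.
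Section~\ref{sec:deep} introduces deeper lookahead, and Section~\ref{sec:tight}
proves the lower bounds. Related work and remaining questions come last.

\section{BACKGROUND}\label{sec:bg}

\subsection{The Optimization Problem}

An instance consists of
\begin{itemize}
\item $n\ge2$ items whose values $x_1,\dots,x_n$ are jointly normal, with a common
mean, taken to be $0$, and an arbitrary covariance matrix $K$;
\item noise variances $\sigma_a^2>0$, where a measurement of item $a$ returns $x_a$
plus independent $N(0,\sigma_a^2)$ noise;
\item a budget of $m\ge1$ measurements, with repetitions allowed.
\end{itemize}
A policy measures items $a_1,a_2,\dots$, choosing each from the earlier outcomes
and its own coins, and then selects an item $\tau$. We record the $j$th outcome in
units of its noise:
\[
y_j=x_{a_j}/\sigma_{a_j}+\xi_j,\qquad \xi_1,\xi_2,\dots\ \text{independent } N(0,1).
\]
The \emph{value} of the policy is $\E x_\tau$. This is also its VOI, since a
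selection made without measurements has value $0$. Let $V_o$ be the supremum over
all policies. A policy is \emph{within $\alpha$} if its value is at least
$V_o/\alpha$.

Three derived quantities are used throughout:
\begin{equation}
\kappa=m\max_a\frac{K_{aa}}{\sigma_a^2},\qquad
M(t,a)=\frac{\sqrt m\,K_{ta}}{\sigma_a},\qquad
\Delta=\max_{a,t,t'}\bigl(M(t,a)-M(t',a)\bigr).
\end{equation}
The entry $M(t,a)$ describes how strongly measurements of $a$ move the belief
about $t$. In statements about running time, $m$ is polynomial in $n$, and upper
bounds count arithmetic operations.

\subsection{The Blinkered Scheme}

With free measurements, the blinkered scheme \cite{TS} computes for each item the
value of spending the entire remaining budget on it. It measures the best item
once, and recomputes. Let $V_b$ be its value. Continuing with the same item always
remains an option, so by induction $V_b$ is at least the initial estimate.

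After $m$ measurements of $a$, the posterior mean of $x_t$ is
$M(t,a)\,\zeta/\sqrt{1+mK_{aa}/\sigma_a^2}$, with one standard normal $\zeta$
shared by all $t$. Taking the expected maximum over $t$, and then the best $a$,
gives
\begin{equation}\label{eq:vb}
V_b\ \ge\ \frac{\Delta}{\sqrt{2\pi(1+\kappa)}}.
\end{equation}

\subsection{An Example}

Let $g_1,\dots,g_d$ be independent standard normals, and let the $n=2^d$ items be
their subset sums. The budget is $m=d$. Each $g_i$ can be measured with noise
variance $d$, and the other items cannot be measured, so $\kappa=1$. The blinkered
estimate is $1/(2\sqrt\pi)$. Measuring each $g_i$ once has value
$d/\sqrt{2\pi(d+1)}$. The estimate is therefore too small by a factor of order
$\sqrt{\log n}$.

Here the better plan is easy to see. In Section~\ref{sec:tight} the same structure
is hidden among decoys.

\section{SINGLE-BATCH ESTIMATES}\label{sec:one}

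\subsection{The Value of a Policy}

Write $x_t=\langle v_t,\theta\rangle$, where $\theta$ is a standard normal vector
and $\langle v_t,v_a\rangle=K_{ta}$. The first lemma removes belief updating from
the problem.

\begin{lem}\label{lem:id}
For every policy that makes $m'\le m$ measurements,
\begin{equation}\label{eq:id}
\E x_\tau=\frac1{\sqrt m}\,\E\sum_{j=1}^{m'}\xi_j\,M(\tau,a_j).
\end{equation}
Moreover, $\E\bigl[|x_{a_j}|/\sigma_{a_j}\bigr]\le(\sqrt\kappa+\kappa)/\sqrt m$ for
every $j$.
\end{lem}

\begin{proof}
Let $\mathcal H$ be the history, including the policy's coins. The choices of the
policy depend on $\theta$ only through the outcomes. Hence the posterior density of
$\theta$ is proportional to
\[
\exp\Bigl(-\tfrac12\|\theta\|^2-\tfrac12\sum_j
\bigl(y_j-\langle v_{a_j},\theta\rangle/\sigma_{a_j}\bigr)^2\Bigr).
\]
Its mean $\hat\theta$ is its mode. Setting the gradient to zero gives
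\begin{equation}\label{eq:mode}
\hat\theta=\sum_j\frac{v_{a_j}}{\sigma_{a_j}}
\Bigl(y_j-\frac{\langle v_{a_j},\hat\theta\rangle}{\sigma_{a_j}}\Bigr)
=\E\Bigl[\sum_j\xi_j\frac{v_{a_j}}{\sigma_{a_j}}\Bigm|\mathcal H\Bigr].
\end{equation}
Take the inner product with $v_\tau$, which is determined by $\mathcal H$, and then
the expectation. This is \eqref{eq:id}.

Now apply \eqref{eq:mode} to the history before step $j$. The terms
$\xi_iv_{a_i}/\sigma_{a_i}$ are martingale differences, and
$\|v_a\|^2/\sigma_a^2\le\kappa/m$. By Jensen's inequality,
$\E\|\hat\theta\|^2\le\kappa$. Given this history, $x_{a_j}$ has mean at most
$\|v_{a_j}\|\|\hat\theta\|$ in absolute value, and standard deviation at most
$\|v_{a_j}\|$. So
$\E[|x_{a_j}|/\sigma_{a_j}]\le\sqrt{\kappa/m}\,(\sqrt\kappa+1)$.
\end{proof}

When bounding $V_o$ we may assume $m'=m$, since extra outcomes can be ignored. For
a bounded random sequence $f=(f_1,\dots,f_m)$, put
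\[
\Phi(f)=\frac1{\sqrt m}\,\E\sum_j\xi_jf_j,\qquad
\|f\|^2=\frac1m\sum_j\E f_j^2 .
\]
Let $R$ consist of $x$, the policy's coins, and any further coins used in the
analysis. Then $R$ is independent of $\xi$, and $a_j$ is a function of
$(R,\xi_{<j})$. If each $f_j$ is a function of $(R,\xi_{<j})$, we call $f$
\emph{predictable}; in that case $\Phi(f)=0$. The next lemma is a sequential form
of a bound of Russo and Zou \cite{RZ}. Entropy $H$ and mutual information $I$ are
in nats.

\begin{lem}\label{lem:info}
If $Z$ is a discrete random variable and each $f_j$ is a function of
$(Z,R,\xi_{<j})$, then $\Phi(f)\le\|f\|\sqrt{2H(Z\mid R)}$.
\end{lem}

\begin{proof}
Let $u_j=\E[\xi_j\mid Z,R,\xi_{<j}]$, so that $\E\xi_jf_j=\E u_jf_j$. A
distribution with mean $u$ has relative entropy at least $u^2/2$ with respect to
$N(0,1)$. Therefore
\[
\sum_j\E u_j^2\le2\sum_jI(\xi_j;Z\mid R,\xi_{<j})=2I(\xi;Z\mid R)\le2H(Z\mid R).
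\]
The claim follows by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Bounds for the Blinkered Scheme}

\begin{thm}\label{th:blink}
For normal items with equal means and any covariance matrix,
$V_o\le\sqrt{\pi(1+\kappa)\ln n}\;V_b$. If all items have the same variance and the
same noise level, then also $V_o\le8\sqrt{1+\kappa}\;V_b$.
\end{thm}

\begin{proof}
In \eqref{eq:id}, subtract from $M(\tau,a_j)$ the midpoint of the range of
$M(\cdot,a_j)$. The midpoint is predictable, and the difference is at most
$\Delta/2$ in absolute value. Lemma~\ref{lem:info} with $Z=\tau$ gives
$V_o\le(\Delta/2)\sqrt{2\ln n}$. Now use \eqref{eq:vb}.

For the second claim, all $v_t$ have the same length and all $\sigma_a$ equal
$\sigma$. Let $D=\max_{t,a}\|v_t-v_a\|$. Since
$K_{aa}-K_{ta}=\|v_t-v_a\|^2/2$, we have $\Delta=\sqrt m\,D^2/(2\sigma)$.
Subtracting the predictable sequence $M(1,a_j)$ in \eqref{eq:id} gives
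\[
\sigma\,\E x_\tau
=\E\Bigl\langle v_\tau-v_1,\sum_j\xi_j(v_{a_j}-v_1)\Bigr\rangle
-\tfrac12\,\E\Bigl[\|v_\tau-v_1\|^2\sum_j\xi_j\Bigr]
\le\tfrac32D^2\sqrt m .
\]
Thus $V_o\le3\Delta$, and \eqref{eq:vb} applies with $3\sqrt{2\pi}<8$.
\end{proof}

\subsection{Large Budgets}

When $\kappa$ is large, repeated measurements of one item soon stop being
informative. The \emph{paired scheme} instead keeps one comparison fixed. For each
item $t$ it builds a batch of $m$ measurements greedily, always adding the
measurement that most reduces the posterior variance of $x_t-x_1$. This variance
does not depend on the outcomes. The scheme performs the batch with the largest
total reduction, and selects the item of highest posterior mean. It runs in
polynomial time. Let $V_p$ be its value.

\begin{thm}\label{th:pair}
For normal items with equal means and any covariance matrix,
$V_o\le2\sqrt{\pi(2+\kappa/m)\ln n}\;V_p$.
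\end{thm}

\begin{proof}
Let $F_t(A)$ be the reduction in the variance of $x_t-x_1$ due to a batch $A$. Let
$F$ be its maximum over all $t$ and all batches of size $m$. Under any policy, the
posterior mean of $x_t-x_1$ is a martingale with conditionally normal increments.
Their conditional variances add up to $F_t(A)\le F$, where $A$ is the batch
actually measured. So its final value $\mu_t$ satisfies
$\E e^{\lambda\mu_t}\le e^{\lambda^2F/2}$ for all $\lambda$, and
\[
V_o\le\sup\E\max_t\mu_t\le\sqrt{2F\ln n}.
\]

Let $t$ and $A^*$ attain $F$. Let $A$ be a partial greedy batch for $t$, and put
$c_a=\Cov(x_t-x_1,x_a\mid A)$. The conditional covariance matrix of the outcomes of
$A^*$ dominates the diagonal matrix of their noise variances. Hence adding all of
$A^*$ to $A$ reduces the variance by at most $\sum_{a\in A^*}c_a^2/\sigma_a^2$, and
this sum is at least $F-F_t(A)$. One measurement of $a$ reduces the variance by at
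least
\[
\frac{c_a^2}{\sigma_a^2+K_{aa}}\ge\frac1{1+\kappa/m}\cdot\frac{c_a^2}{\sigma_a^2}.
\]
So each greedy step gains at least $(F-F_t(A))/(m+\kappa)$. After $m$ steps,
\[
F_t(A)\ge\bigl(1-e^{-m/(m+\kappa)}\bigr)F\ge F/(2+\kappa/m).
\]
The batch chosen by the scheme has at least this reduction for its own pair.
Selecting the better item of that pair already has value at least
$\sqrt{F_t(A)/(2\pi)}$.
\end{proof}

\section{DEEPER BLINKERED ESTIMATES}\label{sec:deep}

\subsection{Comparison Trees}

We now look ahead over a conditional plan of up to $r$ blinkered batches. Assume
$r\le m$; for larger $r$, the scheme uses depth $m$. The budget is divided into $r$
slots of $b=\lfloor m/r\rfloor$ measurements each.

\begin{dfn}
A \emph{comparison tree} of weight $w$ and margin $\delta\ge0$ is a finite binary
tree with the following labels. Each internal node carries an item $a$, a threshold
$c$ and an integer $k\ge1$, and has an upper and a lower subtree. Each leaf carries
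an item $t$. The integers $k$ add up to $w$ on every path from the root to a leaf.
At each internal node,
\[
M(t,a)\ge c+\delta\sqrt k\ \text{ for the upper leaves},\qquad
M(t,a)\le c-\delta\sqrt k\ \text{ for the lower leaves}.
\]
Let $\delta_r$ be the largest margin of a tree of weight $r$. The \emph{depth-$r$
blinkered estimate} is $W_r=\delta_r\sqrt r$.
\end{dfn}

For example, $W_1=\Delta/2$. A best tree is found by recursion. Let $\delta(S,w)$
be the best margin for weight $w$ and leaves in a nonempty set $S$. Then
$\delta(S,0)=\infty$, and
\[
\delta(S,w)=\max_{a,\;k\le w,\;y\le y'}\ \min\Bigl\{\frac{y'-y}{2\sqrt k},\
\delta(S^-,w-k),\ \delta(S^+,w-k)\Bigr\}.
\]
Here $y,y'$ range over the values of $M(\cdot,a)$ on $S$,
$S^-=\{t\in S:M(t,a)\le y\}$, and $S^+=\{t\in S:M(t,a)\ge y'\}$. The recursion has
depth at most $r$ and branching at most $2rn^3$. For $r\le n$ it takes time
$n^{O(r)}$.

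To \emph{follow} a tree, start at the root. At a node $(a,c,k)$, make $kb$
measurements of $a$. Move to the upper child if their sum is nonnegative, and to
the lower child otherwise. At a leaf, select its item.

The \emph{depth-$r$ scheme} computes the two numbers
\[
E_1=\frac{W_r}{\sqrt\pi}-(\sqrt\kappa+\kappa)\Delta,\qquad
E_2=\frac{\Delta}{\sqrt{2\pi(1+\kappa)}}.
\]
It follows a best tree if $E_1>E_2$, and runs the blinkered scheme otherwise. Let
$V_r$ be its value.

\subsection{Theoretical Bounds}

We first show that the scheme collects its estimate, up to a factor that depends
only on $\kappa$. We then show that no policy collects much more than the estimate.

\begin{lem}\label{lem:low}
For $1\le r\le m$, $\;W_r\le8(1+\kappa)^{3/2}\,V_r$.
\end{lem}

\begin{proof}
Follow a best tree, and let $c_j$ be the threshold of the node at which measurement
$j$ is made. This sequence is predictable, and $|M(\tau,a_j)-c_j|\le\Delta$.
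Substitute $\xi_j=y_j-x_{a_j}/\sigma_{a_j}$ and use both parts of
Lemma~\ref{lem:id}:
\[
\E x_\tau\ \ge\ \frac1{\sqrt m}\,\E\sum_{j=1}^{rb}y_j\bigl(M(\tau,a_j)-c_j\bigr)
-(\sqrt\kappa+\kappa)\Delta .
\]
Consider a visited node $(a,c,k)$, and let $Y$ be the sum of its outcomes $y_j$.
The leaf $\tau$ lies on the side indicated by the sign of $Y$. So the node
contributes at least $\delta_r\sqrt k\,|Y|$ to the sum. Given $x$ and the earlier
outcomes, $Y$ is normal with variance $kb$, so the conditional mean of $|Y|$ is at
least $\sqrt{2kb/\pi}$. The integers $k$ on the path add up to $r$, and
$rb\ge m/2$. The first term is therefore at least
$\delta_rr\sqrt{2b/(\pi m)}\ge W_r/\sqrt\pi$.

Together with \eqref{eq:vb}, this gives $V_r\ge\max(E_1,E_2)$. Finally,
\[
W_r=\sqrt\pi\Bigl(E_1+(\sqrt\kappa+\kappa)\sqrt{2\pi(1+\kappa)}\,E_2\Bigr)
\le8(1+\kappa)^{3/2}V_r ,
\]
because $\sqrt\kappa+\kappa\le\frac54(1+\kappa)$.
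\end{proof}

\begin{thm}\label{th:deep}
There is an absolute constant $C$ such that, for normal items with equal means, any
covariance matrix, and any integer $1\le r\le\log_2n$, the depth-$r$ scheme runs in
time $n^{O(r)}$ and satisfies
\[
V_o\ \le\ C(1+\kappa)^{3/2}\Bigl(\sqrt{\frac{\ln n}{r}}+\ln 2r\Bigr)V_r .
\]
\end{thm}

\begin{proof}
Suppose first that $r\le m$. Fix any policy and any $\delta>\delta_r$. We use the
absence of a tree of weight $r$ and margin $\delta$ to approximate the sequence
$f^*_j=M(\tau,a_j)$ by sequences with short descriptions. Lemma~\ref{lem:info} then
bounds the value $\Phi(f^*)$.

\emph{Ranks.}
For a nonempty set $S$ of items, let $\rank S$ be the largest weight of a tree with
margin $\delta$ and leaves in $S$. A single leaf has weight $0$. Put
$\rank\emptyset=-1$. A tree can be cut to any smaller positive weight: on each path,
lower $k$ at the node where that weight is reached, and replace each of its
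subtrees by one of the subtree's leaves. Since $\delta>\delta_r$, all ranks are
therefore less than $r$. Rank is monotone under inclusion.

Suppose that $S^-,S^+\subseteq S$ are nonempty, and that every value of
$M(\cdot,a)$ on $S^+$ exceeds every value on $S^-$ by at least $2\delta h$, for an
integer $h\ge1$. Joining two trees under a new root with $k=h^2$ gives
\begin{equation}\label{eq:join}
\rank S\ge h^2+\min(\rank S^-,\rank S^+).
\end{equation}

\emph{Pivots.}
For each nonempty $S$ and each $a$ there is a number $p=p(S,a)$ with the following
property. For every integer $h\ge1$, each of the sets
\begin{equation}\label{eq:pivot}
\{t\in S:M(t,a)\ge p+3\delta h\},\qquad\{t\in S:M(t,a)\le p-3\delta h\}
\end{equation}
is empty or has rank at most $\rank S-h^2$.

To see this, let $\rho^+(y)$ and $\rho^-(y)$ be the ranks of the parts of $S$ on
which $M(\cdot,a)\ge y$ and $M(\cdot,a)\le y$. The first function is nonincreasing
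and the second is nondecreasing. Take $p=\sup\{y:\rho^+(y)>\rho^-(y)\}$, which is
finite. Then $\rho^+\le\rho^-$ above $p$, and $\rho^+>\rho^-$ below $p$. If the
first set in \eqref{eq:pivot} is nonempty, then
\[
\rho^-(p+\delta h)\ge\rho^+(p+\delta h)\ge\rho^+(p+3\delta h)\ge0,
\]
and \eqref{eq:join} gives $\rank S\ge h^2+\rho^+(p+3\delta h)$. The second set is
treated symmetrically.

\emph{Approximations.}
Let $\ell=\lceil\log_4r\rceil$. For $i=0,\dots,\ell$, put $\lambda_i=3\delta2^i$ and
$N_i=r/4^i$. The sequence $f^i$ is built as follows. Mark each step independently
with probability $N_i/m$; these marks are part of $R$. Start with $S$ equal to the
set of all items. At step $j$, set $f^i_j=p(S,a_j)$. If the step is marked, record
the integer $z$ obtained by rounding $(f^*_j-f^i_j)/\lambda_i$ toward zero. If
$z\ne0$, replace $S$ by
\[
\bigl\{t\in S:\ \operatorname{sign}(z)\,(M(t,a_j)-f^i_j)\ge|z|\lambda_i\bigr\}.
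\]
The new set still contains $\tau$. By the pivot property, the rank falls by at
least $4^iz^2$. Consequently, in every run,
\begin{equation}\label{eq:z}
\sum_{\text{marked steps}}z^2<N_i .
\end{equation}

At a marked step,
$(f^*_j-f^i_j)^2\le(|z|+1)^2\lambda_i^2\le(1+3z^2)\lambda_i^2$. The expected number
of marks is $N_i$. So the expected total squared error at marked steps is at most
$4N_i\lambda_i^2$. The mark at step $j$ is independent of the error at step $j$,
which depends only on the run of the policy and on earlier marks. Dividing by the
marking probability gives
\begin{equation}\label{eq:err}
\|f^*-f^i\|\le2\lambda_i=6\delta2^i .
\end{equation}

Let $Z_i$ be the list of recorded integers. Its length is known from $R$. The
integers have a prefix code that uses at most $1+2|z|\le1+2z^2$ bits for $z$. By
\eqref{eq:z},
\begin{equation}\label{eq:ent}
H(Z_i\mid R)\le3N_i\ln2 .
\end{equation}
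By construction, $f^i_j$ is a function of $(Z_i,R,\xi_{<j})$. It is also a function
of $(\tau,R,\xi_{<j})$, since these determine the integers recorded before step $j$.

\emph{Summation.}
By Lemma~\ref{lem:id}, the value of the policy is
\[
\Phi(f^*)=\Phi(f^*-f^0)+\sum_{i=0}^{\ell-1}\Phi(f^i-f^{i+1})+\Phi(f^\ell).
\]
Since $N_\ell\le1$, inequality \eqref{eq:z} shows that $S$ never changes at level
$\ell$. So $f^\ell$ is predictable, and the last term is zero. For the first term,
Lemma~\ref{lem:info} with $Z=\tau$ and \eqref{eq:err} give the bound
$6\delta\sqrt{2\ln n}$. For the $i$th middle term take $Z=(Z_i,Z_{i+1})$. By
\eqref{eq:err} and \eqref{eq:ent}, that term is at most
\[
18\delta2^i\sqrt{\tfrac{15}2N_i\ln2}\ \le\ 42\,\delta\sqrt r .
\]
Letting $\delta$ decrease to $\delta_r$, we obtain
\[
V_o\le\Bigl(9\sqrt{(\ln n)/r}+42\lceil\log_4r\rceil\Bigr)W_r ,
\]
and Lemma~\ref{lem:low} completes this case.

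If $r>m$, apply the argument with depth $m$, and bound the first term by
$\sqrt m\,\|f^*-f^0\|\le6\delta\sqrt m$ using Cauchy--Schwarz. This gives
$V_o\le(6+42\lceil\log_4m\rceil)W_m$, which suffices.
\end{proof}

For $r\le\log n/(\log\log n)^2$, the square root dominates the bound. We show next
that in this range it cannot be improved, under a complexity assumption.

\section{TIGHTNESS}\label{sec:tight}

\subsection{Grid-Structured Dependencies}

Let $B$ be a zero-one matrix. Consider complete binary trees with a column at each
internal node and a row at each leaf, such that the column of a node is $1$ on its
upper leaves and $0$ on its lower leaves. The largest depth of such a tree is the
\emph{Littlestone dimension} $L(B)$ \cite{Lit}. We use the following theorem of
Alon et al.\ \cite{Alon}. If $\varepsilon_1,\dots,\varepsilon_T$ are independent
fair signs, and each column $a_j$ is chosen on the basis of earlier signs, then
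\begin{equation}\label{eq:alon}
\E\max_t\sum_{j=1}^T\varepsilon_jB(t,a_j)=O\bigl(\sqrt{L(B)\,T}\bigr).
\end{equation}

Call an instance a \emph{grid instance} if its items are the points of a
two-dimensional square grid, $K$ is invertible, and the off-diagonal entries of
$K^{-1}$ vanish except between nearest neighbors. The prior is then a Markov
network on the grid.

\begin{thm}\label{th:grid}
From an $N\times N$ zero-one matrix $B$ with $N\ge4$ and $L(B)\ge1$, one can
construct in polynomial time a zero-mean grid instance with $n=9N^2$,
$m=\lceil\log_2N\rceil$, $\kappa\le2$, and variances at most polynomial in $N$, for
which
\[
V_o=\Theta\bigl(\sqrt{L(B)}\bigr).
\]
The implied constants are absolute.
\end{thm}

\begin{proof}
\emph{The prior.}
Divide a $3N\times3N$ grid into $3\times3$ cells, one for each entry $(t,a)$ of
$B$. A cell has a center $o$, left and right side nodes $u,u'$, top and bottom side
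nodes $g,g'$, and four corners. For $h\in\{u,u'\}$ and $v\in\{g,g'\}$, let $z_{hv}$
be the corner adjacent to both. Give the cell the quadratic form
\[
(o-u-u'-g-g')^2+\sum_{h,v}(z_{hv}-h+v)^2+(u-u')^2+(g-g')^2 .
\]
All products of two distinct side nodes cancel in the expansion. The remaining
cross terms join nearest neighbors. For every two adjacent cells, add the squared
difference of their two facing side nodes. Let $Q$ be the sum of all these forms.

The form $Q$ is nonnegative, and its kernel has coordinates
$u_1,\dots,u_N,g_1,\dots,g_N$. On the kernel, cell $(t,a)$ has
\[
u=u'=u_t,\qquad g=g'=g_a,\qquad o=2(u_t+g_a),\qquad z_{hv}=u_t-g_a .
\]
Thus each row of cells carries one variable and each column carries another, and
the two cross freely.

Put $\gamma=1/(8Nm)$. Let $P$ be the positive diagonal form to which cell $(t,a)$
contributes
\[
\frac{u^2+u'^2+g^2+g'^2}{4N}+\frac{1-\gamma B(t,a)}{16N}\,o^2
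+\frac{1+\gamma B(t,a)}{16N}\sum_{h,v}z_{hv}^2 .
\]
On the kernel of $Q$,
\[
P=\sum_tu_t^2+\sum_ag_a^2-\frac\gamma N\sum_{t,a}B(t,a)\,u_tg_a .
\]
Give the nodes a density proportional to $\exp(-(P+\omega Q)/2)$. As
$\omega\to\infty$, their covariance tends to that of the normal distribution on the
kernel with density proportional to $\exp(-P/2)$. In this limit the variables
$(u_t),(g_a)$ have covariance matrix $(I-J)^{-1}$, where
\[
J=\frac{\gamma}{2N}\begin{pmatrix}0&B\\B^{\mathsf T}&0\end{pmatrix},
\qquad\|J\|\le\gamma/2 .
\]
Since $\|(I-J)^{-1}-I-J\|\le\gamma^2/2$, their variances are below $3/2$, and
\[
\Bigl|\frac{2N}\gamma\Cov(u_t,g_a)-B(t,a)\Bigr|\le N\gamma=\frac1{8m}.
\]
The entries of $(P+\omega Q)^{-1}$ are rational functions of $\omega$ whose
coefficients have polynomially many bits. So an $\omega$ with polynomially many
bits brings them within any prescribed inverse polynomial of their limits.

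\emph{The items.}
The value of a left or right side node is its variable multiplied by $2N/\gamma$.
The value of every other node is its variable multiplied by a small $\eta>0$.
Rescaling coordinates preserves the grid structure. Top and bottom side nodes have
noise variance $\eta^2m$, and all other nodes have a very large noise variance.

If $a$ is a top or bottom side node, then $M(t,a)$ is the covariance of the two
unscaled variables times the scale of $t$. The other columns of $M$ are as small as
we wish. We can therefore choose $\omega$, $\eta$ and the large noise, with
polynomially many bits, so that $\kappa\le2$ and $M$ is entrywise within $1/(4m)$
of a matrix $B'$ of the following form. It is obtained from $B$ by repeating rows
and columns and adding zero rows and columns.

Write $L=L(B)$, so that $L\le m$. Equal rows cannot label two leaves of a
Littlestone tree, so one of the subtrees of the root avoids the added zero rows.
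Hence $L(B')\le L+1$.

\emph{Lower bound.}
A Littlestone tree for $B$ gives a comparison tree of weight $L$, with thresholds
$1/2$, all $k=1$, and margin $1/4$. So $W_L\ge\sqrt L/4$, and Lemma~\ref{lem:low}
gives $V_o=\Omega(\sqrt L)$.

\emph{Upper bound.}
By Lemma~\ref{lem:id}, any policy has value at most
$1+m^{-1/2}\,\E\sum_j\xi_jB'(\tau,a_j)$. Condition on $R$ and on all the magnitudes
$|\xi_j|$. We generate the sign of $\xi_j$ from $k_j=\lceil2\xi_j^2\rceil$ fair
signs, all played on column $a_j$. Their sum $S_j$ satisfies
$\E|S_j|\ge\sqrt{k_j/2}\ge|\xi_j|$ by Khintchine's inequality. With probability
$|\xi_j|/\E|S_j|$, let $s_j$ be the sign of $S_j$, with ties broken at random.
Otherwise let $s_j$ be an independent fair sign.

Then $s_j$ is fair and $\E[S_j\mid s_j]=s_j|\xi_j|$. Run the policy with
$\xi_j=s_j|\xi_j|$. Its choices are functions of $s_1,\dots,s_m$, so under our
conditioning
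\[
\E\sum_j\xi_jB'(\tau,a_j)=\E\sum_jS_jB'(\tau,a_j)
=O\Bigl(\sqrt{(L+1)\textstyle\sum_jk_j}\Bigr)
\]
by \eqref{eq:alon}. Since $\E\sum_jk_j\le3m$, removing the conditioning gives
$V_o=O(\sqrt L)$.
\end{proof}

\subsection{Lower Bounds on Running Time}

Here a policy is a randomized algorithm. It receives an instance with rational data
and may read outcomes to any precision. We use two hypotheses, both stated for
randomized algorithms.
\begin{itemize}
\item \emph{Gap-ETH} (see \cite{Man}). For some constants $\epsilon,D>0$, no
$2^{o(U)}$-time algorithm distinguishes satisfiable 3CNF formulas from those in
which no assignment satisfies a $1-\epsilon$ fraction of the clauses. The formulas
have $U$ variables, each occurring at most $D$ times.
\item \emph{The Strongish Planted Clique Hypothesis} \cite{MRS}, in the form used
in \cite{Man}. For some $0<\beta<1$, no $U^{o(\log U)}$-time algorithm
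distinguishes the random graph $G(U,1/2)$ from the same graph with a planted clique
of size $\lceil U^\beta\rceil$, with error at most $1/3$ in each case.
\end{itemize}

\begin{thm}\label{th:hard}
Consider zero-mean grid instances with $\kappa\le2$.
\begin{enumerate}
\item Under Gap-ETH, no polynomial-time policy is within $o(\sqrt{\log n})$ on all
of them.
\item Let $\alpha(n)\ge1$ be nondecreasing and computable in time polynomial in
$n$. Let $r(n)\ge1$, and suppose that $\alpha(n)^2r(n)=o(\log n)$. Under the
Strongish Planted Clique Hypothesis, no policy with running time $n^{O(r(n))}$ is
within $\alpha(n)$ on all of them.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that a policy is within $\alpha=O(\sqrt{\log n})$ on the instance of
Theorem~\ref{th:grid}. Its value is $\Omega(1/\alpha)$, and
$\E x_\tau^2\le\sum_tK_{tt}$ is polynomial in $n$. Hence polynomially many
simulated runs estimate its value within a factor of $2$, with high probability.
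By Theorem~\ref{th:grid}, this approximates $L(B)$ within $O(\alpha^2)$.

Manurangsi \cite[Theorem 3]{Man} proved that, under Gap-ETH, no polynomial-time
algorithm approximates the Littlestone dimension of an explicitly given matrix
within a factor that is $o(\log)$ of its size. A matrix can be made square by
repeating rows or columns, and dimension $0$ is easy to recognize. Part 1 follows.

For part 2 we combine the randomized graph product \cite{BS,MRS} with the random
thinning of \cite{Man}. Constants may depend on $\beta$. Let $G$ have $U$ vertices,
let $1\le\ell\le\log_2U$ be an integer, and put
$N=\lceil U^{(1-\beta/2)\ell}\rceil$. Label each of $N$ rows and $N$ columns by an
independent uniform $\ell$-tuple of vertices. If every vertex of row $t$ is equal
or adjacent to every vertex of column $a$, let $B(t,a)$ be an independent fair bit.
Otherwise let $B(t,a)=0$.

\emph{Planted case.}
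A tuple lies in the clique with probability at least $U^{-(1-\beta)\ell}$. With
high probability, at least $N'=U^{\beta\ell/2}/2$ rows and $N'$ columns do so. They
form a uniformly random submatrix. Fix $d=\lfloor\frac12\log_2N'\rfloor$ of these
columns. All $2^d$ patterns occur on them, except with probability at most
$2^d\exp(-N'/2^d)=o(1)$. So $L(B)\ge d=\Omega(\ell\log U)$.

\emph{Random case.}
Put $s=6\lceil\log_2U\rceil$ and $q=\lceil8s/(\beta\ell)\rceil$. For large $U$, the
probability that some $q$ rows together contain fewer than $s$ vertices is at most
\[
N^qU^s(s/U)^{q\ell}\le U^{-3\beta q\ell/8}(2s)^{q\ell}\le U^{-\beta q\ell/4}=o(1).
\]
The same holds for columns. Outside these events, an all-one $q\times q$ submatrix
yields two disjoint sets of $s/2$ vertices that are completely joined in $G$. Such
sets exist with probability at most $U^s2^{-s^2/4}=o(1)$.

A Littlestone tree of depth $2q$ contains such a submatrix. Indeed, take the upper
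branch $q$ times. The $q$ columns passed are distinct, and the $2^q$ distinct rows
below are $1$ on all of them. So with high probability $L(B)<2q=O((\log U)/\ell)$.

\emph{Choice of $\ell$.}
By Theorem~\ref{th:grid}, $V_o=\Omega(\sqrt{\ell\log U})$ in the planted case, and
$V_o=O(\sqrt{(\log U)/\ell})$ in the random case. (If $L(B)=0$, we answer
``random'' at once.) Let $n_\ell=9N^2$. There is thus a constant $C_0$ such that
simulating the policy distinguishes the cases whenever
$\ell\ge C_0\,\alpha(n_\ell)$.

Choose the least such $\ell$. It is at most $\log_2U$ for large $U$, because
$\alpha(n)=o(\sqrt{\log n})$ and $\log n_\ell=\Theta(\ell\log U)$. By minimality
and the monotonicity of $\alpha$, we have $\ell\le C_0\,\alpha(n_\ell)+1$. With
$n=n_\ell$, the logarithm of the total running time is
\[
O\bigl(r(n)\log n\bigr)=o\Bigl(\frac{\log^2n}{\alpha(n)^2}\Bigr)=o(\log^2U).
\]
This contradicts the hypothesis.
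\end{proof}

Part 1 matches Theorem~\ref{th:blink} for bounded $\kappa$, and
Theorem~\ref{th:pair} for bounded $\kappa/m$. Part 2 matches
Theorem~\ref{th:deep} for bounded $\kappa$ and $r\le\log n/(\log\log n)^2$.

\section{RELATED WORK}

The blinkered scheme and its factor-$n$ bound are from \cite{TS}. That bound allows
general priors and utilities but needs mutual submodularity, so it and
Theorem~\ref{th:blink} do not contain each other. Frazier and Powell \cite{FP}
study a similar rule for repeated measurements. Hay et al.\ \cite{Hay} replace the
batch by an optimal one-item policy, for independent items. Jiang et al.\
\cite{Jiang} use batch lookahead in Bayesian optimization, and ask how tight the
batch value is as a lower bound.

Constant-factor guarantees are known for independent items, measured in total
utility \cite{GM,CCD}. The knowledge gradient extends to correlated normal beliefs
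\cite{FPD}, and Wang and Powell \cite{WP} give finite-budget guarantees for the
knowledge gradient under a submodularity assumption. Gupta, Nagarajan and Singla
\cite{GNS} bound the adaptivity gap for probing independent elements when the
objective is a maximum of linear functions. Their bound is logarithmic in the
number of functions. Krause and Guestrin \cite{KG} give exact algorithms for VOI on
discrete chains and hardness results on polytrees. We know of no earlier matching
upper and lower bounds on the approximability of selection among dependent normal
items.

The paired scheme builds a batch for a binary decision, as do Heckerman, Horvitz
and Middleton \cite{HHM}. Combining their approach with blinkered lookahead was
suggested in \cite{TS}. The greedy step in Theorem~\ref{th:pair} is the approximate
submodularity argument of Das and Kempe \cite{DK}.

Several of our tools come from learning theory. Comparison trees are a weighted
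variant of sequential fat-shattering trees \cite{RST}, close to the scaled
Littlestone trees of \cite{Attias}. A predictor that is updated only on randomly
marked steps was used for chaining by Alon et al.\ \cite{Alon}. Block, Dagan and
Rakhlin \cite{BDR} developed sequential chaining for real-valued classes, and
chaining of mutual information appears in \cite{AAV}. The hardness of the
Littlestone dimension is due to Manurangsi \cite{Man}. Under the same planted
clique hypothesis, he proves both ends of the trade-off for that dimension, and
part 2 of Theorem~\ref{th:hard} uses his method to interpolate between them. Our
contributions are the passage between these notions and the value of sensing
policies, the depth-$r$ scheme with its guarantee, and the realization of an
arbitrary matrix on a planar grid.

\section{CONCLUSION}

For dependent normal items with equal means and bounded $\kappa$, computing time
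$n^{O(r)}$ secures a fraction of order $\sqrt{r/\log n}$ of the optimal value of
information, for all $r$ up to $\log n/(\log\log n)^2$. Under the Strongish Planted
Clique Hypothesis, no policy secures an asymptotically larger fraction in that
time. The blinkered scheme is the first point of this trade-off. A grid structure
alone does not make the problem easier.

Several cases remain open. At depth $\log n$ our factor is $O(\log\log n)$, and we
do not know whether a constant is attainable in quasi-polynomial time. The hard
instances use widely different variances and noise levels, and couplings of both
signs. For bounded $\kappa$, Theorem~\ref{th:blink} shows that some difference in
variances or noise levels is necessary. For equal variances and noise with a large
budget, and for grids with only positive couplings, we have no lower bound.
Finally, the analysis does not cover unequal prior means, nonlinear utilities, or
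measurement costs deducted from the utility.

\end{document}
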